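# Attainability and Optimality of Equalized Odds in Regression: A Graphical Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Odds asks that a prediction be independent of the protected feature given the target. For a continuous target, it has remained unclear when an informative predictor can meet this requirement. We show that for generic mechanisms the answer depends only on the causal graph, and we determine it, allowing hidden confounders and arbitrary measurable, randomized predictors. A non-trivial fair predictor exists if and only if the target has an *admissible child*, a condition that is weaker than d-separation and can be checked in polynomial time. In particular, when no feature is an effect of the target, every fair predictor is independent of the target. For an exogenous protected feature, a second criterion decides whether a deterministic fair predictor exists. Graphs then fall into three classes: fairness is attainable deterministically, attainable only with randomization, or unattainable. Finally, for a family of graphs that meets all three classes, we give the optimal fair predictor and its risk in closed form for every continuous loss. "Generic" means both residual in the sense of Baire and almost sure under a Gaussian process prior on smooth mechanisms.

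## 1. Introduction

Many consequential predictions concern continuous quantities, such as a grade, a medical cost or the severity of a disease. Two standard fairness requirements apply to them. *Demographic Parity* makes the prediction independent of the protected feature. *Equalized Odds* (Hardt et al., 2016), also called separation, imposes this independence conditionally on the target.

The theory of the two notions is unevenly developed. Under Demographic Parity the optimal regressor is described by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Under Equalized Odds, explicit optimal predictors are known for binary targets (Hardt et al., 2016) and in linear Gaussian models (Woodworth et al., 2017; del Barrio et al., 2020). For general continuous targets there are penalized training methods (Mary et al., 2019; Romano et al., 2020) and results on the shape of the fairness–utility frontier (Xu, 2026). They do not tell us for which problems an informative fair predictor exists.

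Tang and Zhang (2022) posed this question under the name *attainability*. They proved that linear predictors fail in a linear non-Gaussian model, and they derived integral identities that a fair deterministic predictor must satisfy. They also asserted that, under mild assumptions, randomization always restores attainability. As we show below, that assertion holds for some causal structures and fails for others.

One might try to read the answer off the causal graph by adding the prediction as a node and applying d-separation (Baer et al., 2019). This presumes that the predictor is faithful to the graph. But a fair predictor is designed with knowledge of the distribution, and its purpose is to make dependencies cancel. An impossibility proof must therefore exclude every cancellation that a measurable, randomized rule could arrange. Some of these cancellations are available for every choice of mechanisms, so d-separation gives the wrong answer.

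We make three contributions.

- We give a necessary and sufficient graphical criterion for the generic attainability of Equalized Odds in nonparametric regression with hidden variables (Theorems 1 and 3). Necessity follows from an invariance property: a predictor that is fair for one generic distribution stays fair under all changes to the mechanisms of the target and its children.
- When the protected feature has no parents, we give a necessary and sufficient criterion for deterministic prediction (Theorem 4). This identifies the graphs on which randomization is indispensable.
- For a family of fully observed graphs, we construct a single randomized representation from which an optimal fair predictor is obtained for every continuous loss (Theorem 5).

## 2. Preliminaries

This section fixes the class of models, explains what we mean by generic attainability, and introduces the graphical condition. All proofs are in Appendix A.

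### 2.1 Causal Models

The observed variables $V$ consist of the protected feature $A$, the target $Y$, and finitely many further variables $X$, which we call *features*. We identify variables with nodes. The target and the features take values in $[0,1]$. The domain of $A$ is either $[0,1]$ or a finite subset of it with at least two points. Integrals use Lebesgue measure, or counting measure for a finite $A$.

Let $\mathcal G$ be a directed acyclic graph on $V\cup U$. The hidden variables $U$ have no parents and are independent and uniform on $[0,1]$. Parentless hidden variables are the usual canonical form of a hidden-variable graph (Evans, 2016). Two observed nodes with a common hidden parent are *siblings*, written $v\leftrightarrow v'$. The *districts* of a set $F\subseteq V$ are its connected components under this relation.

The *family* $\mathrm{fa}(v)$ consists of $v$ and all its parents, observed or hidden, and $\mathrm{fa}(R)=\bigcup_{v\in R}\mathrm{fa}(v)$. We write $\mathrm{An}(R)$ for $R$ together with its observed ancestors, and call $R$ *ancestral* if $\mathrm{An}(R)=R$.

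A *mechanism* $\theta_v$ is a positive continuous conditional density of $v$ given its parents. For $R\subseteq V$ put

$$Q_R=\int\prod_{v\in R}\theta_v\,du .$$

These are the factors of Tian and Pearl (2002). The observed density is $p=Q_V$.

**Standing assumption.** (i) $A$ and $Y$ are d-connected, and $Y$ is not an ancestor of $A$. (ii) If $A$ is binary, its district in $V\setminus\{Y\}$ contains no child of $Y$.

Both parts hold in the common setting where $A$ has no parents and is an ancestor of $Y$.

### 2.2 Equalized Odds and Generic Attainability

A *predictor* $\widetilde Y\in[0,1]$ is the output of an arbitrary Markov kernel applied to $(A,X)$. The kernel may depend on the true distribution. The predictor is *deterministic* if it is a measurable function of $(A,X)$, and *non-trivial* if it is not independent of $Y$. It satisfies Equalized Odds, or is *fair*, if

$$\widetilde Y\perp\!\!\!\perp A\mid Y .$$

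Write $\theta_v=e^{w_v}/\int e^{w_v}dv$, where $w_v$ is a continuous function of the variables in $\mathrm{fa}(v)$. The tuples $w=(w_v)_{v\in V}$ form a separable Banach space $\Omega$ under the supremum norm. Let $\mu$ be the law under which the $w_v$ are independent centered Gaussian processes with covariance $\exp(-\|s-t\|^2)$. Its samples are smooth. Its Cameron–Martin space is dense in $\Omega$, because the Gaussian kernel is universal (Steinwart, 2001), so $\mu$ has full support.

A statement holds *for generic $\theta$* if it holds on a $G_\delta$ subset of $\Omega$ of $\mu$-probability one. Such a set is dense, hence residual, and a countable intersection of such sets is again one. In all our results, a single generic set serves all predictors at once.

### 2.3 Admissible Children

A set $R\subseteq V$ is *linked* if it can be built from $\{Y\}$ by repeatedly adding a child of $Y$ or a sibling of a node already present. For $F\ni Y$, let $L(F)$ be the largest linked subset of $F$. Let $D$ be the district of $Y$ in $\mathrm{An}(A,Y)$.

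**Definition (Hull and admissibility).** Let $i$ be a child of $Y$. Start from $F=V$ and alternate the following steps until neither changes $F$:

- **(H1)** delete the nodes that have no directed path within $F$ to a node of $D\cup\{i,A\}$, where paths of length zero count;
- **(H2)** replace $F$ by $L(F)$.

The result is the *hull* $H_i$. Put $T_i=H_i\setminus D$. The child $i$ is *admissible* if

$$\mathrm{fa}(T_i)\cap\big(\mathrm{fa}(D)\cup\{A\}\big)=\{Y\}.$$

The procedure stops after at most $|V|$ rounds. The hull is linked, it contains $D\cup\{i\}$, and each of its nodes has a directed path inside it to $D\cup\{i,A\}$.

Step (H1) corresponds to ignoring features. Step (H2) corresponds to cancelling, by reweighting, mechanisms that do not involve the unknown value of $Y$. What survives is the part of the model that cannot be removed without losing $i$.

Without hidden variables the condition is simple. We have $D=\{Y\}$, and $Y$ has an admissible child exactly when it has a child whose other parents are all features not adjacent to $Y$.

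## 3. Fairness in Regression

We first describe what all fair predictors have in common, which yields the negative results. We then characterize attainability with stochastic prediction and with deterministic prediction.

### 3.1 Unattainability without an Admissible Child

**Theorem 1 (Invariance of Equalized Odds Predictors).**
*For generic $\theta$, every fair predictor $\widetilde Y$ has the following properties.*

1. *The same prediction rule remains fair if the mechanisms of $Y$ and of its children are replaced by arbitrary mechanisms.*
2. *If the admissible children keep their mechanisms in this replacement, the law of $\widetilde Y$ given $Y$ does not change.*
3. *If $Y$ has no admissible child, then $\widetilde Y$ is independent of $(A,Y)$.*

Thus a fair predictor can learn about the target only through certain of its effects. If all features are recorded before the outcome arises, $Y$ has no children, and part 3 applies however many features there are and however well they predict $Y$.

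Allowing a very small violation does not help. Define

$$\mathrm{viol}(\widetilde Y)=\sup_B\ \mathbb E\big|\Pr(\widetilde Y\in B\mid A,Y)-\Pr(\widetilde Y\in B\mid Y)\big| .$$

**Corollary 2 (Approximate Equalized Odds).**
*Suppose that $Y$ has no admissible child. For generic $\theta$ there is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that $\mathrm{viol}(\widetilde Y)\le\varepsilon$ implies $\mathbb E(\widetilde Y-Y)^2\ge\operatorname{Var}Y-\omega(\varepsilon)$.*

### 3.2 Regression with Stochastic Prediction

The obstruction in Theorem 1 is the only one.

**Theorem 3 (Criterion for Attainability with Stochastic Prediction).**
*For generic $\theta$, a non-trivial fair predictor exists if and only if $Y$ has an admissible child.*

As an example, take $A\to Y$ and $A\to X_1\to X_2\leftarrow Y$. Here $X_2$ is a measurement of $Y$, taken under conditions $X_1$ that vary across groups. No feature is d-separated from $A$ given $Y$, yet $X_2$ is admissible. Keep the record $(X_1,X_2)$ with probability $\min_{a}p(X_1\mid a)/p(X_1\mid A)$, and discard it otherwise. Given $Y$, the outcome has the same law in every group. In general, the proof alternates such reweighting with marginalization, following (H1) and (H2).

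### 3.3 Regression with Deterministic Prediction

A deterministic predictor can be fair for two simple reasons. It may use a feature that is already separated from $A$. Or it may draw its randomness from a feature that, given the other variables in use, says nothing about $Y$. If the graph offers neither option, deterministic prediction fails.

**Theorem 4 (Criterion for Attainability with Deterministic Prediction).**
*Assume that $A$ has no parents. For generic $\theta$, a non-trivial deterministic fair predictor exists if and only if at least one of the following holds:*

- *(a) some child of $Y$ is d-separated from $A$ given $Y$;*
- *(b) there are an admissible child $i$ and a feature $j$ with $j\notin\mathrm{fa}\big(L(\mathrm{An}(i,j))\big)$.*

The features are continuous, so this failure is not caused by atoms. The situation differs from classification with finitely many groups and labels, where atomless features always allow randomization to be removed (Dvoretzky et al., 1951). Table 1 shows that all three classes occur and that a single edge can change the class.

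**Table 1.** Generic attainability. Every graph also contains $A\to Y$.

| | Other edges | Non-trivial fair predictor |
|---|---|---|
| 1 | $A\to X_1\to Y$ | none |
| 2 | $Y\to X_1$ | deterministic, by (a) |
| 3 | $Y\to X_1\leftarrow A$ | none |
| 4 | $A\to X_1\to X_2\leftarrow Y$ | stochastic only |
| 5 | row 4 and $X_1\to Y$ | none |
| 6 | row 4 and $A\to X_3$ | deterministic, by (b) |
| 7 | row 3, $X_1\to X_2\to X_3\leftarrow Y$, and $X_1\leftrightarrow X_3$ | stochastic only |
| 8 | row 3, $X_1\to X_2\to X_3\leftarrow Y$, and $X_1\leftrightarrow X_2$ | none |

## 4. Optimality of Performance among Fair Regressors

In this section there are no hidden variables. Let $T$ be the set of admissible children. Their *context* $C$ is the set of their parents outside $T\cup\{Y\}$. Let $K$ consist of $A$ and the parents of $Y$. By admissibility, $C\cap K=\emptyset$. Write $\pi(x_C\mid k)$ for the density of $X_C$ given $K=k$, and put

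$$m(x_C)=\min_k\pi(x_C\mid k),$$

with $\pi=m=1$ if $C$ is empty. Let $\widetilde X$ equal $(X_C,X_T)$ with probability $m(X_C)/\pi(X_C\mid K)$, and a blank symbol otherwise. For a continuous loss $\ell$ on $[0,1]^2$, define

$$r_0=\min_{\hat y}\mathbb E\,\ell(\hat y,Y),\qquad r(x_C)=\int\min_{\hat y}\int\ell(\hat y,y)\,Q_T(x_T,x_C,y)\,p(y)\,dy\,dx_T .$$

Thus $r_0$ is the risk with no information, and $r(x_C)\le r_0$ is the Bayes risk from observing $X_T$ when its context is set to $x_C$.

**Theorem 5 (The Optimal Equalized Odds Regressor).**
*Assume that there are no hidden variables and that $C$ contains no descendant of $Y$. Assume also that either (a) $C$ is d-separated from $K$, or (b) every node of $C$ is a parent of every node of $T$. Then $\widetilde X\perp\!\!\!\perp A\mid Y$. For generic $\theta$ and every continuous loss, the Bayes predictor based on $\widetilde X$ is optimal among all fair predictors, and its risk is*

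$$r_0-\int m(x_C)\,\big(r_0-r(x_C)\big)\,dx_C. \tag{1}$$

Condition (b) is automatic when there is one admissible child. In case (a) nothing is blanked, and optimal fair regression amounts to feature selection. In case (b) the gain available in each context is weighted by the overlap $m$. In row 4 of Table 1 with two groups, the fraction of blanked records is the total variation distance between the two laws of $X_1$.

The representation $\widetilde X$ depends neither on the loss nor on the labels. On these graphs, no in-processing method can improve on this one pre-processing step followed by unconstrained Bayes prediction.

## 5. Further Discussions

We now compare these results with earlier work and state their limits.

### 5.1 Relation to Previous Theoretical Results

After its hidden mediator is projected out, the linear non-Gaussian model of Tang and Zhang (2022) has the graph in row 1 of Table 1. Their Theorem 1 excludes linear predictors for linear mechanisms. Our Theorem 1 excludes all predictors for generic mechanisms.

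For this graph, equation (4) below shows more: every fair predictor is independent of $(A,X)$. Generic mechanisms on this graph, with a continuous $A$, meet the hypotheses of Tang and Zhang (2022, Theorem 3), so that theorem does not hold as stated. The last step of its proof rescales a kernel separately at each $(a,x)$, which need not preserve fairness. Their insight that randomization can be essential is nevertheless correct, and Theorems 3 and 4 say exactly where it applies.

The affinity between Equalized Odds and prediction from effects has been noted before (Baer et al., 2019; Makar and D'Amour, 2023). Ashurst et al. (2022) give graphical criteria for a different question, namely when unconstrained optimal predictors amplify disparities. Xu (2026) identifies the best utility under exact separation when $X\perp\!\!\!\perp A\mid Y$ is assumed. Nilforoshan et al. (2022) use genericity to study the cost of causal fairness constraints.

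Several of our tools are borrowed. The steps (H1) and (H2) adapt the recursion used in causal identification (Tian and Pearl, 2002; Shpitser and Pearl, 2006), with $Y$ playing the role of an additional hidden variable. Independences that appear only after reweighting are known as dormant or nested independences (Shpitser and Pearl, 2008; Richardson et al., 2023), and Subbaswamy et al. (2019) use related operations for stable prediction. Evans (2018) studies hidden-variable models by perturbing mechanisms in mean-zero directions. Lemma 7 is a polynomial version of generic completeness (cf. Andrews, 2017).

The main new ingredient is the necessity argument. Typical faithfulness (Meek, 1995; Boeken et al., 2024) concerns finitely many independences among the given variables. Here one exceptional set has to cover all randomized transformations of those variables.

### 5.2 Scope of the Results

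The theorems concern continuous targets and features with positive densities on compact domains. Special families can behave differently: linear Gaussian models admit fair predictors based on causes of the target (Woodworth et al., 2017; Tang and Zhang, 2022). We give no rate in Corollary 2, and no closed-form optimum outside the graphs of Theorem 5.

Part (ii) of the standing assumption cannot be dropped. Let $A\in\{0,1\}$, with $X_1\to A\to Y\to X_2$ and $A\leftrightarrow X_2$. The child $X_2$ is not admissible. For small $c>0$, predict $1$ with probability $\frac12+c(-1)^Ap(A)(X_1-\mathbb EX_1)X_2$, and $0$ otherwise. Given $(a,y)$, the prediction has mean

$$\tfrac12+c(-1)^a\int(x_1-\mathbb EX_1)\,x_2\,\theta_{X_1}(x_1)\,\theta_A(a\mid x_1,u)\,\theta_{X_2}(x_2\mid y,u)\,dx\,du .$$

The integrals for $a=0$ and $a=1$ sum to zero, so the predictor is fair, and generically they depend on $y$. This cancellation needs exactly two groups. We leave the classification of such graphs open.

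### 5.3 Potential Social Impact

In a forecasting task, a penalty that drives the violation of Equalized Odds to zero will generically drive the predictive value to zero too. A very good fairness score should therefore be read together with the accuracy. Where fairness is attainable, the optimum may ignore the records of randomly chosen individuals, which can be unacceptable in high-stakes decisions. These findings concern one criterion and are not an argument against pursuing fairness by other means.

## 6. Conclusion

For generic continuous causal models, the graph decides whether Equalized Odds can be attained. With an exogenous protected feature, it also decides whether randomization is needed. Fair predictors obtain their information only from admissible effects of the target, and on a natural family of graphs the best one is a Bayes rule applied after rejection sampling. Discrete features and rates for approximate fairness are the next cases to study.

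## Appendix A. Proofs of the Theorems

For any variable $v$, let $e(v)$ denote $v$ minus its mean under the uniform law on its domain. Then $|e|<1$.

### A.1 Two Lemmas on Genericity

**Lemma 6 (Non-vanishing).** *Let $\nu$ be a finite Borel measure on a compact metric space $\Xi$. Let $h:\Omega\times\Xi\to\mathbb R$ be continuous, and real-analytic along every line in $\Omega$. If $h(\cdot,\xi)\not\equiv0$ for $\nu$-a.e. $\xi$, then for generic $\theta$ we have $h(w,\xi)\ne0$ for $\nu$-a.e. $\xi$.*

*Proof.* Fix $\xi$ with $h(\cdot,\xi)\not\equiv0$. Take non-zero Cameron–Martin vectors $\dot w_1,\dot w_2,\dots$ that are dense in $\Omega$. The zero set of $h(\cdot,\xi)$ is the union of the sets

$$E_n=\{w:h(w,\xi)=0\ne h(w+\dot w_n,\xi)\}.$$

By analyticity, $E_n$ meets every line parallel to $\dot w_n$ in a countable set. The conditional laws of $\mu$ on these lines are non-degenerate Gaussians, so $\mu(E_n)=0$. Fubini's theorem gives the conclusion with probability one.

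By the reverse Fatou lemma, $w\mapsto\nu\{\xi:h(w,\xi)=0\}$ is upper semicontinuous. Its zero set is therefore a $G_\delta$. ∎

Let $z\in\{Y\}\cup U$. The *slice* $\sigma_z(t)$ is the tuple of functions $\theta_v|_{z=t}$, indexed by the observed nodes $v$ with $z\in\mathrm{fa}(v)$. Let $\mathcal S_z$ be the set of all tuples of positive continuous functions of the same arguments in which component $v$ integrates to one over $v$. When $v=z=Y$, no normalization is imposed.

A *polynomial* on $\mathcal S_z$ is a finite sum of terms

$$\int\sigma_{v_1}(s_1)\cdots\sigma_{v_k}(s_k)\,d\lambda(s_1,\dots,s_k),$$

where $k\ge0$ and $\lambda$ is a finite signed measure.

**Lemma 7 (Richness of slices).** *For generic $\theta$ and every $z\in\{Y\}\cup U$, each polynomial that vanishes at $\sigma_z(t)$ for all $t\in[0,1]$ vanishes on $\mathcal S_z$.*

*Proof.* Under $\mu$, the processes involving $z$ can be realized as

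$$w_v(t,\cdot)=e^{-t^2}\sum_{n\ge0}\frac{(\sqrt2\,t)^n}{\sqrt{n!}}\,\xi_{v,n}(\cdot),$$

where $t$ is the value of $z$ and the $\xi_{v,n}$ are independent Gaussian processes with the same kernel in the remaining arguments. Almost surely $\|\xi_{v,n}\|_\infty=O(n)$. The series therefore defines a real-analytic, Banach-valued curve $w(t)=(w_v(t,\cdot))_v$ on all of $\mathbb R$.

The sequence $(w(n))_{n\in\mathbb Z}$ is stationary and Gaussian, with covariances tending to zero, so it is mixing. Its marginal has full support. By the ergodic theorem and separability, it is almost surely dense.

Extend $\sigma_z$ to $\mathbb R$ by exponentiating $w(t)$ and normalizing. For $v=z=Y$, use the normalizer $\int_0^1e^{w_Y(s,\cdot)}ds$, which does not depend on $t$. The extended curve is real-analytic and dense in $\mathcal S_z$. A polynomial that vanishes on it over $[0,1]$ vanishes on it over $\mathbb R$, and hence on $\mathcal S_z$. So the property has probability one.

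Let $\Phi_d(\sigma)$ be the list of all tensor products of at most $d$ components of $\sigma$. By the Riesz and Hahn–Banach theorems, the property is equivalent to

$$\operatorname{dist}\big(\Phi_d(\sigma),\ \operatorname{span}\{\Phi_d(\sigma_z(t)):t\in[0,1]\}\big)=0$$

for every $d$ and every $\sigma$ in a countable dense subset of $\mathcal S_z$. Each such distance is an infimum of continuous functions of $w$, so the property defines a $G_\delta$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

A *direction* at $v\in V$ is a bounded measurable function $\delta_v$ of the variables in $\mathrm{fa}(v)\setminus\{Y\}$. If $v$ is a feature, we require $\int\delta_v\,dx_v=0$ for all values of the other arguments. Directions at $A$ and $Y$ are unconstrained. Multiplying a direction by a bounded function of a parent other than $Y$ gives another direction.

For $Y\in R\subseteq V$ and bounded measurable $\psi$, define

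$$J_b^R[\psi](\delta;y)=\int\psi(b,x)\prod_{v\in R}\delta_v\prod_{v\in V\setminus R}\theta_v\;dx\,du ,$$

with all factors evaluated at $A=b$ and $Y=y$. We write $J_b^R[\psi]\equiv0$ if this vanishes for all directions and all $y$, and we abbreviate $R\cup\{v\}$ to $R+v$.

We use at most two values of $b$ at a time. Identities among these integrals then extend from continuous to measurable directions by $L^1$ approximation.

**Lemma 8 (Adding a parent).** *Let $v\in V\setminus R$ be either $A$ or a parent of a node of $R$. If $J_b^R[\psi]\not\equiv0$, then $J_b^{R+v}[\psi]\not\equiv0$.*

*Proof.* For $v=A$, take $\delta_A=\theta_A$.

Otherwise $v$ is a feature with a child $c\in R$. Suppose that $J_b^{R+v}[\psi]\equiv0$. Then $J_b^R[\psi]$ is unchanged when $\theta_v$ is replaced by any bounded density. Split $\delta_c$ into the two directions $\delta_c\mathbf 1\{x_v\le\frac12\}$ and $\delta_c\mathbf 1\{x_v>\frac12\}$. For each piece, replace $\theta_v$ by the uniform density on the opposite half of $[0,1]$. Both integrals vanish, so $J_b^R[\psi]\equiv0$. ∎

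**Lemma 9 (Propagation).** *Let $\theta$ satisfy Lemma 7. Let $E\subseteq R_1\cap R_2$, fix constants $c_j$ and directions $\varepsilon_j$ on $R_j\setminus E$, and consider the identity*

$$c_1J_{b_1}^{R_1}[\psi_1](\delta_E,\varepsilon_1;y)=c_2J_{b_2}^{R_2}[\psi_2](\delta_E,\varepsilon_2;y)\quad\text{for all }\delta_E. \tag{2}$$

*Let $v\in V\setminus(R_1\cup R_2)$.*

- *(a) Suppose that $v$ is a child of $Y$. If (2) holds for all $y$, then it holds for all $y$ with $v$ added to $E$, $R_1$ and $R_2$.*
- *(b) Suppose that $v$ and a node of $E$ have a common hidden parent $u$ that has no child in $(R_1\cup R_2)\setminus E$. Exclude the case in which $v=A$ is binary and $b_1\ne b_2$. If (2) holds at a given $y$, then it holds at that $y$ with $v$ added to $E$, $R_1$ and $R_2$.*

*Proof.* (a) Fix $\delta_E$. The difference of the two sides is a polynomial evaluated at $\sigma_Y(y)$. By Lemma 7, this polynomial vanishes on $\mathcal S_Y$. It is linear in component $v$. Adding a small continuous direction to component $v$ of $\sigma_Y(y)$, and subtracting the unperturbed identity, gives the claim.

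(b) First take directions $\delta_E$ that do not depend on $u$. One of them may be multiplied by an arbitrary bounded function of $u$. Hence (2) remains true when $u$ is fixed at a value $t$ instead of being integrated, and by continuity this holds for every $t$.

The resulting identity says that a polynomial vanishes at $\sigma_u(t)$ for all $t$. It therefore vanishes on $\mathcal S_u$. As in (a), component $v$ can then be replaced by any direction that does not depend on $u$. For $v=A$, this uses the fact that a function with zero integral over $a$ can take arbitrary values at $b_1$ and $b_2$, outside the excluded case.

For general directions, apply this identity at each $t$ to their sections at $u=t$, and integrate over $t$. ∎

Taking $c_2=0$ and $E=R_1=R_2$, and adding nodes one at a time, we obtain

$$R\subseteq R'\text{ both linked},\quad J_b^R[\psi]\equiv0\quad\Longrightarrow\quad J_b^{R'}[\psi]\equiv0. \tag{3}$$

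Put $Z_b=J_b^D[1]$. The nodes outside $\mathrm{An}(A,Y)$, which include all children of $Y$, can be integrated out in reverse topological order. Hence $Z_b$ does not depend on $y$, and $J_b^{D+v}[1]\equiv0$ whenever $v\notin\mathrm{An}(A,Y)$.

**Lemma 10 (Non-degeneracy).** *For generic $\theta$ and a.e. pair $a\ne a'$, the laws of $Y$ given $A=a$ and given $A=a'$ differ, and neither $Z_a$ nor $Z_{a'}$ vanishes identically.*

*Proof.* Take a collider-free path between $A$ and $Y$. If an observed node $v$ on the path has a parent $v'$ along the path, give it the mechanism proportional to $1+e(v)e(v')$. Make all other mechanisms uniform. Then $\mathbb E[e(Y)\mid A=a]$ is a non-zero multiple of $e(a)$. Lemma 6, applied to $\mathbb E[Y\mid a]-\mathbb E[Y\mid a']$, gives the first claim.

Next, assign to each feature in $\mathrm{An}(A,Y)$ one of its children in that set. For $v\in\mathrm{An}(A,Y)$, let $\delta_v$ be the product of $e(k)$ over the features $k$ assigned to $v$, multiplied by $e(v)$ if $v$ is a feature. Each feature of $\mathrm{An}(A,Y)$ contributes a factor $e^2$, so $J_b^{\mathrm{An}(A,Y)}[1](\delta)>0$.

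At $A=b$, each $\delta_v$ with $v\notin D$ is a multiple of a difference of two mechanisms. This positive number is thus a linear combination of values of $Z_b(\delta_D)$ at various $\theta$. So $Z_b(\delta_D)$ is not identically zero in $\theta$, and Lemma 6 applies. ∎

Now let $\theta$ satisfy Lemmas 7 and 10. Let $\varphi(A,X)=\Pr(\widetilde Y\in B\mid A,X)$ for a fair predictor and a Borel set $B$.

Write elements of $\mathcal S_Y$ as $(q,\eta)$, where $q$ is the component of $Y$ and $\eta$ collects those of its children. Let $N_b(q,\eta)$ be the integral $\int\varphi(b,x)\prod_v\theta_v\,dx\,du$ with $\sigma_Y(y)$ replaced by $(q,\eta)$. Let $\bar N_b(q)$ be the same integral with $1$ in place of $\varphi$. It does not depend on $\eta$, and $\bar N_b(1)=p(b)$.

For a.e. pair $a\ne a'$, fairness and continuity in $y$ give $N_a\bar N_{a'}=N_{a'}\bar N_a$ at $\sigma_Y(y)$ for every $y$. Fix such a pair that also satisfies Lemma 10. By Lemma 7 the identity holds on $\mathcal S_Y$. It is quadratic in $q$, so it extends to all continuous $q$.

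The linear forms $\bar N_a$ and $\bar N_{a'}$ are linearly independent, since otherwise $p(a,\cdot)$ and $p(a',\cdot)$ would be proportional. The form $N_a(\cdot,\eta)$ vanishes on $\ker\bar N_a$ outside the proper subspace where $\bar N_{a'}=0$. Hence it vanishes on all of $\ker\bar N_a$, and it is a multiple of $\bar N_a$. Substituting back, we obtain

$$N_b(q,\eta)=\Gamma(\eta)\,\bar N_b(q),\qquad b\in\{a,a'\}, \tag{4}$$

where $\Gamma(\eta)=N_b(1,\eta)/p(b)$. Since this holds for a.e. pair, a single function $\Gamma$ serves for a.e. $b$.

For $S\subseteq V\setminus D$, put

$$g_b^S(\delta_S;y)=\frac{1}{p(b)}\,J_b^{S+Y}[\varphi](\delta_S,\delta_Y=1;y).$$

Call $S$ *clean* if $\mathrm{fa}(S)\cap(\mathrm{fa}(D)\cup\{A\})\subseteq\{Y\}$. Consider the following identities, for all directions, all $y$ and $b\in\{a,a'\}$:

$$J_b^{D\cup S}[\varphi](\delta_D,\delta_S;y)=Z_b(\delta_D)\,g_b^S(\delta_S;y),\qquad g_a^S=g_{a'}^S. \tag{5}$$

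**Proposition 11.** *Suppose that $\Gamma$ depends on $\eta_i$ for a child $i$ of $Y$. Then there is a set $S\subseteq V\setminus D$ containing $i$ such that:*

1. *$S$ is clean, satisfies (5), and has $g_a^S\not\equiv0$;*
2. *$D\cup S$ is linked, and $J_b^R[\varphi]\equiv0$ for every linked $R\supsetneq D\cup S$ and $b\in\{a,a'\}$.*

*Moreover, $i$ is admissible.*

*Proof.* **Initialization.** Evaluating (4) at the true slices of the children gives $J_b^{\{Y\}}[\varphi]=g_b^\emptyset\,J_b^{\{Y\}}[1]$ and $g_a^\emptyset=g_{a'}^\emptyset$. At each fixed $y$, Lemma 9(b) extends the first identity from $\{Y\}$ to $D$. So (5) holds for $S=\emptyset$.

Also, $g_a^{\{i\}}\not\equiv0$. Otherwise, by Lemma 7, the derivative of $\Gamma$ in every direction at $i$ would vanish at every $\eta$, contrary to the hypothesis.

**Growth.** Suppose that $S$ is clean and satisfies (5). A *candidate* is a node $v\notin D\cup S$ that is a child of $Y$ or a sibling of a node of $S$. We build $S$ by adding candidates. Every candidate then lies in the district, in $V\setminus\{Y\}$, of a child of $Y$. By the standing assumption, a binary $A$ is never a candidate.

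By cleanliness, $S$ and $D$ have no common hidden parent. Lemma 9, with $E=S$ and $\delta_D$ fixed, therefore gives both identities in (5) for $S'=S+v$, for every candidate $v$.

We claim that $S'$ is clean if $g_a^{S'}\not\equiv0$. Suppose first that $A\in\mathrm{fa}(S')$. Multiply a direction that has $A$ as an argument by $\mathbf 1\{A=a\}$. This preserves $g_a^{S'}$ and annihilates $g_{a'}^{S'}$, contradicting (5).

Suppose next that a feature or hidden variable $z$ lies in $\mathrm{fa}(S')\cap\mathrm{fa}(D)$. Choose directions and $y$ for which both factors $Z_a$ and $g_a^{S'}$ are non-zero. Since $S'$ and $D$ are disjoint, $z$ is a parent of a node $c$ in one of them and belongs to the family of a node $d$ in the other.

Divide $[0,1]$ into $n$ equal intervals. For at least one interval $I$, replacing $\delta_c$ by $\delta_c\mathbf 1\{z\in I\}$ leaves its factor non-zero. If $d\ne z$, replace $\delta_d$ by $\delta_d\mathbf 1\{z\notin I\}$. If $d=z$, first subtract from $\delta_d$ its mean over $z\notin I$, and then do the same.

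The result is a direction that differs from $\delta_d$ by $O(1/n)$ in $L^1$, so its factor also stays non-zero for large $n$. But now $\delta_c\delta_d=0$, so the left side of the first identity in (5) is zero. This contradiction proves the claim.

Add $i$ first, and keep adding candidates $v$ with $g_a^{S+v}\not\equiv0$ for as long as possible. The final set $S$ satisfies part 1, and $D\cup S$ is linked.

**Termination.** Let $v\notin D\cup S$ be a child of $Y$ or a sibling of a node of $D\cup S$. If $v$ is a candidate, then $g_b^{S+v}\equiv0$, and (5) gives $J_b^{(D\cup S)+v}[\varphi]\equiv0$.

Otherwise $v$ is a sibling of a node of $D$, so $v\notin\mathrm{An}(A,Y)$. Lemma 9(b), with $E=D$ and with $\delta_S$ and $y$ fixed, gives

$$J_b^{(D\cup S)+v}[\varphi]=J_b^{D+v}[1]\;g_b^S\equiv0 .$$

Every linked $R\supsetneq D\cup S$ contains such a node $v$, so (3) proves part 2.

**Admissibility.** The set $H_i\cup S$ is linked and contains $D\cup S$. It can be reached from $D\cup S$ by adding $A$, if necessary, and then adding parents one at a time. By (5), $J_a^{D\cup S}[\varphi]\not\equiv0$, so Lemma 8 gives $J_a^{H_i\cup S}[\varphi]\not\equiv0$. Part 2 forces $H_i\subseteq D\cup S$. Hence $T_i\subseteq S$ is clean, and $i$ is admissible. ∎

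*Proof of Theorem 1.* Replace the mechanisms of $Y$ and its children, and let $\eta'(y)$ be the new slices of the children. By (4), in the new model

$$\Pr(\widetilde Y\in B\mid A=b,Y=y)=\Gamma(\eta'(y))$$

for a.e. $b$. This gives part 1. By Proposition 11, $\Gamma$ depends only on the components of admissible children, which gives parts 2 and 3. ∎

*Proof of Corollary 2.* Let $\mathcal F_\varepsilon$ be the set of functions $0\le\varphi(A,X)\le1$ with $\mathbb E\big|\mathbb E[\varphi\mid A,Y]-\mathbb E[\varphi\mid Y]\big|\le\varepsilon$. These sets are convex, closed and bounded in $L^2$, hence weakly compact. They decrease to $\mathcal F_0$ as $\varepsilon\downarrow0$.

The weakly continuous functional $\operatorname{Cov}(\varphi,Y)$ vanishes on $\mathcal F_0$, by Theorem 1 applied to a Bernoulli$(\varphi)$ predictor. So its maximum $\omega_0(\varepsilon)$ over $\mathcal F_\varepsilon$ tends to zero.

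If $\mathrm{viol}(\widetilde Y)\le\varepsilon$, then writing $\widetilde Y=\int_0^1\mathbf 1\{\widetilde Y>t\}\,dt$ gives $\operatorname{Cov}(\widetilde Y,Y)\le\omega_0(\varepsilon)$. Hence $\mathbb E(\widetilde Y-Y)^2\ge\operatorname{Var}Y-2\omega_0(\varepsilon)$. ∎

### A.3 Proof of Theorem 3

Necessity is part 3 of Theorem 1. For sufficiency, let $i$ be admissible.

Call $F\subseteq V$ *realizable* if for every bounded $\psi(a,x)\ge0$ there is a bounded $\psi'\ge0$, depending only on $A$ and the features in $\mathrm{An}(A,i)$, such that

$$\int\psi'\,p\,dx=\int\psi\,Q_F\,dx\quad\text{for all }a,y .$$

We show that $H_i$ is realizable by following its construction.

Suppose that (H1) takes $F$ to $F'$. The deleted nodes are features, and none of them is a parent of a node of $F'$. Thus $Q_{F'}$ does not involve them, and it equals the integral of $Q_F$ over them. If $\bar\psi$ is the average of $\psi$ over these coordinates, then $\int\bar\psi\,Q_F\,dx=\int\psi\,Q_{F'}\,dx$. So the first application of (H1), which yields $\mathrm{An}(A,i)$, produces a realizable set, and later applications preserve realizability.

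For (H2), the sets $L(F)$ and $F\setminus L(F)$ have no common hidden parent. Hence $Q_F=Q_{L(F)}Q_{F\setminus L(F)}$. The second factor is positive, continuous and free of $y$. Dividing $\psi$ by it shows that (H2) also preserves realizability.

Let $\beta$ be the integral of $Q_{\mathrm{An}(A,Y)\setminus D}$ over the features outside $\mathrm{fa}(D)$. It is free of $y$, and $p(a,y)=\int\beta\,Q_D\,dx$.

Admissibility has three consequences: $Q_{H_i}=Q_DQ_{T_i}$; the functions $\beta Q_D$ and $x_iQ_{T_i}$ involve disjoint sets of features; and $Q_{T_i}$ is free of $a$. Realizing $\psi=\beta x_i$ therefore gives

$$\mathbb E[\psi'\mid A=a,Y=y]=\int x_i\,Q_{T_i}\,dx ,$$

which does not depend on $a$. The Bernoulli predictor with success probability $\psi'/\sup\psi'$ is thus fair for every $\theta$.

If $\theta_i=1+e(x_i)e(y)$ and all other mechanisms are uniform, the right side takes different values at $y=0$ and $y=1$. By Lemma 6 it does so for generic $\theta$. It is continuous in $y$, so the predictor is then non-trivial. ∎

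### A.4 Proof of Theorem 4

Here $A$ has no parents. It is therefore an ancestor of $Y$, and it belongs to no linked set.

**Sufficiency.** Under (a), the separated child $X_i$ is itself a fair predictor. It is generically correlated with $Y$, by Lemma 6 and the mechanisms used at the end of Section A.3.

Under (b), put $W=\mathrm{An}(i,j)$, and let $O$ consist of $A$ and the features of $W$ other than $j$. The density of $W$ is $Q_{L(W)}Q_{W\setminus L(W)}$. The first factor is free of $x_j$ and the second is free of $y$, so $X_j\perp\!\!\!\perp Y\mid O$.

Let $\rho$ be the conditional distribution function of $X_j$ given $O$, evaluated at $X_j$. Then $\rho$ is uniform and independent of $(O,Y)$. The success probability $\varphi$ constructed in Section A.3 is a function of $(O,X_j)$, so $\mathbb E[\varphi\mid O]=\mathbb E[\varphi\mid O,Y]$. The deterministic predictor $\mathbf 1\{\rho\le\mathbb E[\varphi\mid O]\}$ therefore has the same law given $(A,Y)$ as the stochastic one.

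**Preparation for necessity.** Let $\Lambda$ be a set of features. A *box* consists of a point $x$ and a second value $x'_s$ for each $s\in\Lambda$. Its corner $x^\epsilon$, for $\epsilon\in\{0,1\}^\Lambda$, uses $x'_s$ where $\epsilon_s=1$. The mixed difference of $\psi$ is

$$\Delta_\Lambda\psi=\sum_\epsilon(-1)^{|\epsilon|}\psi(x^\epsilon).$$

Its average over the second values is $\Pi_\Lambda\psi$, the orthogonal projection of $\psi$ onto the functions with mean zero in each coordinate of $\Lambda$. Since $\Delta_\Lambda\Pi_\Lambda=\Delta_\Lambda$, one of $\Delta_\Lambda\psi$ and $\Pi_\Lambda\psi$ vanishes a.e. exactly when the other does.

For $R\ni Y$, let $\Sigma(R)$ be the set of features of $R$ that have no child in $R$. We use the following fact.

**(F)** *Let $k_v(x_v)$ be bounded functions indexed by the features in $\mathrm{fa}(R)$, with mean zero for $v\in\Sigma(R)$. Then $\prod_vk_v=\prod_{v\in R}\delta_v$ for some directions that do not involve hidden variables.*

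To see this, let $s_v=\pm1$ according to the half of $[0,1]$ that contains $x_v$. For $v\in\Sigma(R)$, put the factor $k_v$ into $\delta_v$. For any other feature $v\in R$, put $s_v$ into $\delta_v$ and $s_vk_v$ into the direction of a child in $R$. For $v\notin R$, put $k_v$ into the direction of a child in $R$.

Mixed differences of an indicator function are integers. The next lemma excludes the integer relations that a fair deterministic predictor would need.

**Lemma 12 (No integer relations).** *Let $W\ni Y$ be ancestral, let $L=L(W)$, and let $M_b(x)$ be $Q_{W\setminus L}$ at $A=b$. Let $\Lambda$ be a set of features of $L$, each having a child in $W\setminus L$. For an integer vector $n=(n_\epsilon)_{\epsilon\in\{0,1\}^\Lambda}$, put $M_b^n=\sum_\epsilon n_\epsilon M_b(x^\epsilon)$. For generic $\theta$ the following hold.*

1. *For every $n\ne0$, we have $M_b^n\ne0$ for a.e. $b$ and a.e. box.*
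2. *Partition the features of $W$ into $W_1$ and $W_2$, and write a box accordingly as $(\xi,\zeta)$. Suppose that there is a* crossing: *either a node of $W\setminus L$ whose family meets both $W_1$ and $W_2\cup\{A\}$, or siblings $v_1\in W_1\setminus L$ and $v_2\in W_2\setminus L$. Then for all non-zero $n_1,\dots,n_4$, a.e. $a\ne a'$ and a.e. $(\xi,\zeta,\tilde\xi,\tilde\zeta)$,*

$$M_a^{n_1}(\xi,\zeta)\,M_{a'}^{n_2}(\tilde\xi,\tilde\zeta)\ne M_a^{n_3}(\tilde\xi,\zeta)\,M_{a'}^{n_4}(\xi,\tilde\zeta).$$

*Proof.* There are countably many cases. By Lemma 6, it suffices to find one $\theta$ satisfying the inequality for each configuration in which the listed values of every feature are distinct.

The mechanism of a feature can be given arbitrary positive values at finitely many values of its observed arguments. These values may depend continuously on its hidden arguments. This is achieved by narrow bumps whose mass is compensated elsewhere.

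Assign to each $s\in\Lambda$ a child in $W\setminus L$, which is necessarily a feature. At the relevant points, let the mechanism of a feature of $W\setminus L$ equal the product of numbers $t_s>0$ over those $s$ assigned to it that take a second value. Then

$$M_b(x^\epsilon)=p(b)\prod_st_s^{\epsilon_s}$$

on every box involved. Each $M_b^n$ is thus a non-zero polynomial in $t$. Choose $t$ so that none of those under consideration vanishes. This proves part 1.

For part 2, we modify this choice so that $M$ is multiplied by a constant different from one on $(a,\xi,\zeta)$ and is unchanged on the other three boxes.

- For the first kind of crossing, the arguments of the crossing mechanism distinguish the four boxes, so we rescale it on one of them.
- For the second kind, let $u$ be a common hidden parent of $v_1$ and $v_2$. Multiply $\theta_{v_1}$ by $1+e(u)$ on the two boxes containing $\xi$, and $\theta_{v_2}$ by $1+e(u)$ on the two boxes containing $\zeta$. Integration over $u$ gives the factor $1+\int e^2$ on $(a,\xi,\zeta)$ and the factor $1$ elsewhere.

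Equality cannot hold both before and after this modification. ∎

**Necessity.** Suppose that a non-trivial deterministic fair predictor exists and that (b) fails. We prove (a).

Choose $B$ so that the indicator $\varphi$ of $\{\widetilde Y\in B\}$ has a non-constant $\Gamma$. Fix a pair $a\ne a'$ outside the null sets of Section A.2 and Lemma 12. Take $i$ and $S$ from Proposition 11. Since $i$ is admissible and (b) fails, monotonicity of $L$ gives:

$$\text{every feature of an ancestral set }W\ni i\text{ lies in }\mathrm{fa}(L(W)). \tag{6}$$

*Step 1: reduction to the ancestors of $D\cup S$.* Fix $b\in\{a,a'\}$. Let $W\supseteq D\cup S$ be maximal among all sets, linked or not, with $J_b^W[\varphi]\not\equiv0$. By Lemma 8, $W$ is ancestral.

By maximality and multilinearity, $J_b^W[\varphi]$ is unchanged when the mechanisms outside $W$ are replaced by arbitrary bounded densities. For fixed $\delta$, the function

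$$x^*\mapsto\int\varphi(b,x_W,x^*)\prod_{v\in W}\delta_v\,dx_W\,du$$

of the features outside $W$ thus has the same integral against every product density. It is therefore a.e. constant. Using a countable $L^1$-dense family of products of directions, we can choose $x^*$ so that the $\{0,1\}$-valued section $\varphi_b=\varphi(b,\cdot,x^*)$ satisfies $J_b^W[\varphi_b]=J_b^W[\varphi]$.

Put $L=L(W)$, which contains $D\cup S$. By (6), $\Sigma(W)\subseteq L$, so $W=\mathrm{An}(L)$. The contrapositive of Lemma 8, applied to $\varphi-\varphi_b$, gives $J_b^L[\varphi]=J_b^L[\varphi_b]$. For directions that do not involve hidden variables, this reads

$$J_b^L[\varphi](\delta;y)=\int\varphi_b\,M_b\prod_{v\in L}\delta_v\,dx. \tag{7}$$

Let $\Lambda=\Sigma(L)\setminus\Sigma(W)$. Each of its nodes has a child in $W\setminus L$. Since $M_b$ does not involve the coordinates in $\Sigma(W)$,

$$\Psi_b:=\Delta_{\Sigma(L)}(\varphi_bM_b)=\sum_{\epsilon\in\{0,1\}^\Lambda}(-1)^{|\epsilon|}\,(\Delta_{\Sigma(W)}\varphi_b)(x^\epsilon)\,M_b(x^\epsilon). \tag{8}$$

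The coefficients of $M_b(x^\epsilon)$ are integers. On a set of positive measure they are not all zero, because $J_b^W[\varphi_b]\not\equiv0$ and every product of directions on $W$ has mean zero in each coordinate of $\Sigma(W)$.

By part 1 of Lemma 12, $\Psi_b$ is not a.e. zero. By (6), (7) and (F), it follows that $J_b^L[\varphi]\not\equiv0$. Part 2 of Proposition 11 now forces $L=D\cup S$. In particular, $W=\mathrm{An}(D\cup S)$ is the same for both values of $b$.

*Step 2: there is no crossing.* Let $W_1$ and $W_2$ be the sets of features in $\mathrm{fa}(S)$ and in $\mathrm{fa}(D)$. By (6) and cleanliness, they partition the features of $W$. In (F), the factors indexed by $W_1$ enter only directions on $S$, and those indexed by $W_2$ enter only directions on $D$.

Let $k_1$ and $k_2$ be products of bounded one-variable functions over $W_1$ and $W_2$. By (5) and (7),

$$\int\Pi_{\Sigma(L)}(\varphi_bM_b)\,k_1k_2\,dx=\lambda(k_1)\,\lambda_b(k_2)$$

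for some functionals $\lambda$ and $\lambda_b$, where $\lambda$ does not depend on $b$. Multiply this equation for $(a,k_1,k_2)$ by the one for $(a',\tilde k_1,\tilde k_2)$. The result is symmetric in $k_1$ and $\tilde k_1$.

Products span a dense subspace of $L^1$, so this symmetry holds pointwise a.e. for the projected functions. Taking mixed differences gives

$$\Psi_a(\xi,\zeta)\,\Psi_{a'}(\tilde\xi,\tilde\zeta)=\Psi_a(\tilde\xi,\zeta)\,\Psi_{a'}(\xi,\tilde\zeta)\quad\text{a.e.}$$

The left side is non-zero on a set of positive measure. On that set, by (8), all four factors have the form $M_b^n$ with $n\ne0$. Part 2 of Lemma 12 shows that there is no crossing.

*Step 3: d-separation.* No node of $W$ has a family that meets both $W_1$ and $W_2\cup\{A\}$. For nodes of $L$ this is cleanliness, and for the others it is Step 2.

Two siblings in $W$ lie either both in $L$ or both outside it. So, for the same two reasons, no node of $W_1$ has a sibling in $W\setminus W_1$. Finally, $Y$ has no parent in $W_1$.

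Within the ancestral subgraph formed by $W$ and its hidden parents, every path from $i$ to $A$ must therefore use an edge from $Y$ into $W_1$. On such a path $Y$ is a non-collider. Since d-separation can be checked in an ancestral subgraph containing the nodes involved, (a) holds. ∎

### A.5 Proof of Theorem 5

**Fairness and risk of the construction.** The set consisting of $Y$, its non-descendants and $T$ is ancestral. The factor $\theta_Y$ depends only on $(K,Y)$. Hence, given $K=k$ and $Y=y$, the pair $(X_C,X_T)$ has density $\pi(x_C\mid k)\,Q_T$.

The non-blank part of $\widetilde X$ therefore has conditional density $m\,Q_T$, and the blank has conditional probability $1-\int m$. Neither depends on $k$, so $\widetilde X\perp\!\!\!\perp A\mid Y$. The Bayes risk based on $\widetilde X$ is $\int mr+(1-\int m)\,r_0$, which is (1).

**Lower bound.** Rounding a fair predictor to a fine grid preserves fairness and changes its risk arbitrarily little. We may therefore assume that it has finitely many outputs $\hat y_j$.

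Let $\Gamma_j$ be the function in (4) for $B=\{\hat y_j\}$. By Proposition 11, it depends only on $\eta_T$. Give the other children of $Y$ uniform components, and consider the law of $(A,X)$ with density

$$\prod_{v\in T}\eta_v\prod_{v:\,Y\notin\mathrm{fa}(v)}\theta_v .$$

Under this law, let $\bar\varphi_j(k,x_C,x_T)$ be the conditional probability of output $\hat y_j$ given $(K,X_C,X_T)$. It does not depend on $\eta_T$, because $\prod_T\eta_v$ is a function of $(x_C,x_T)$. Put $\psi_{j,k}=\pi(\cdot\mid k)\,\bar\varphi_j(k,\cdot)$. Since $q$ is arbitrary in (4),

$$\Gamma_j(\eta_T)=\int\psi_{j,k}\prod_{v\in T}\eta_v\,dx_C\,dx_T\quad\text{for a.e. }k. \tag{9}$$

By separability, one null set of $k$ serves for all $\eta_T$. In particular, for any $k$ outside it, the true model satisfies

$$\Pr(\widetilde Y=\hat y_j\mid Y=y)=\int\psi_{j,k}\,Q_T\,dx_C\,dx_T. \tag{10}$$

In case (a), $\sum_j\psi_{j,k}=\pi=m$ and $\int m=1$. Then (10) bounds the risk below by $\int mr$, which equals (1).

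In case (b), fix $k$ and $k'$ outside the null set. By (9) and approximation, $\psi_{j,k}-\psi_{j,k'}$ integrates to zero against $\prod_T\eta_v(x_v\mid x_C)$ for all bounded conditional densities $\eta_v$.

Choose arbitrary densities when $x_C$ lies in a given Borel set and uniform densities elsewhere, and compare with the choice that is uniform everywhere. It follows that $\psi_{j,k}-\psi_{j,k'}$ is a.e. a function of $x_C$ alone.

Put $c_{j,k}(x_C)=\operatorname*{ess\,inf}_{x_T}\psi_{j,k}\ge0$. Then $\kappa_j=\psi_{j,k}-c_{j,k}$ is non-negative and does not depend on $k$. Moreover,

$$s:=\sum_j\kappa_j=\pi(\cdot\mid k)-\sum_jc_{j,k}$$

is a function of $x_C$ alone, and $s\le\pi(\cdot\mid k)$ a.e. Using a countable dense set of such $k$ and the continuity of $\pi$, we obtain $s\le m$ a.e.

Substitute $\psi_{j,k}=\kappa_j+c_{j,k}$ into (10). The terms $\kappa_j$ contribute at least $\int sr$ to the risk. The terms $c_{j,k}$ give output probabilities that do not depend on $y$ and that sum to $1-\int s$, so they contribute at least $(1-\int s)\,r_0$. Since $r\le r_0$ and $s\le m$, the risk is at least

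$$r_0-\int s\,(r_0-r)\,dx_C\ \ge\ r_0-\int m\,(r_0-r)\,dx_C .\qquad∎$$
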